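# No Elementary Bound on the Parameter of Restricted Chase Acyclicity for Horn-SRIQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted chase acyclicity is a sequence of increasingly general conditions $\mathrm{RCA}_n$ for termination of the chase over Horn-SRIQ TBoxes. We ask how large $n$ must be to accept a TBox that is accepted for some $n$. Without at-most restrictions, a doubly exponential value is sufficient and can be necessary. With at-most restrictions and inverse roles, there is no elementary bound: some TBoxes of size $O(k^2)$, without role chains, need $n$ to exceed a tower of $k$ twos. Deciding whether a TBox is $\mathrm{RCA}_n$ for some $n$ is Tower-hard. So is every condition that accepts all such TBoxes and excludes infinite Datalog-first derivations, fair or not. Decidability in the presence of at-most restrictions remains open.

## 1 Introduction

Queries over a Horn Description Logic (DL) ontology can be answered by running the chase and evaluating them on its result, provided that the chase stops. Acyclicity conditions guarantee this in advance. For Horn-SRIQ, Carral, Feier and Hitzler [4] introduced conditions $\mathrm{RCA}_1,\mathrm{RCA}_2,\dots$, all based on one over-approximation $\mathcal V_{\mathcal T}$ of the restricted chase of a TBox $\mathcal T$. Condition $\mathrm{RCA}_n$ holds unless some term of $\mathcal V_{\mathcal T}$ contains a function symbol $n+1$ times.

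In their corpus, $\mathrm{RCA}_2$ accepts more TBoxes than $\mathrm{RCA}_1$, whereas $\mathrm{RCA}_3$ adds nothing. They also show that a linear $n$ covers their baseline, model-faithful acyclicity with singularisation. Is there, then, a moderate value of $n$ beyond which nothing is ever gained? Call the least $n$ for which $\mathcal T$ is $\mathrm{RCA}_n$ the *index* of $\mathcal T$. A bound on the finite indices would replace the whole sequence with a single test.

Our main contribution is that no elementary bound exists. We construct TBoxes of size $O(k^2)$, without role chains, whose index is finite but exceeds a tower of $k$ twos (Theorem 3). Deciding whether the index is finite is Tower-hard (Theorem 4). A sharper over-approximation does not remove this hardness, because the negative instances of our reduction have infinite Datalog-first derivations. These derivations apply one rule at a time and need not be fair.

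At-most restrictions are essential for these results. Without them, finiteness of the index is decidable and the largest finite index is doubly exponential. It is singly exponential if role chains are absent too (Theorems 1 and 2).

For arbitrary existential rules, termination of the Skolem chase is undecidable [8], and termination of the restricted chase is harder still [5]. Terminating chases of non-elementary length are known in that setting [10,14], as are further conditions for the restricted chase [3,12]. Those lower bounds use rules well outside Horn-SRIQ. For guarded rules without equality, Skolem chase termination is in 2ExpTime [2], and restricted chase termination is decidable for single-head rules [9]. For $\mathrm{RCA}_n$ itself, the known complexity result is membership in ExpTime for fixed $n$ [4]. We know of no earlier bound on the largest finite index.

The lower bound rests on the way $\mathcal V_{\mathcal T}$ discards terms. Before a term is extended, the non-existential axioms are applied to the path of its subterms. At-most restrictions fold this path, much as in Stallings' foldings of graphs [16]. We let a term describe a walk back and forth along a line, and we delay some folds so that subroutines can work on blank copies of the line. This supports nested counters in the manner of Stockmeyer's yardsticks [17]. The main obstacles are that a term may start in the middle of a computation and that only the absence of a fact can be enforced.

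Section 2 fixes notation and Section 3 describes a counter used in all our lower bounds. Sections 4 and 5 treat TBoxes without and with at-most restrictions, respectively. Section 6 concludes.

## 2 Preliminaries

**Description Logics.** We use the normal form of [4]. A TBox is a finite set of axioms of the forms
$$A_1\sqcap\dots\sqcap A_n\sqsubseteq B,\quad A\sqsubseteq\forall R.B,\quad A\sqsubseteq{\le}1R.B,\quad A\sqsubseteq\exists R.B,$$
$$S\sqsubseteq R,\quad S^-\sqsubseteq R,\quad S\circ S'\sqsubseteq R.$$
The third, fourth and last are *at-most*, *existential* and *chain* axioms. Role inclusions must be regular, and roles in at-most axioms must not be implied by chains [11]. As in [4], $\bot$ is an ordinary concept name. The size $|\mathcal T|$ counts occurrences of symbols.

A *Datalog-first derivation* starts from an ABox and repairs one violation of one axiom at a time. At-most axioms are repaired by merging terms. An existential axiom is repaired with a fresh term, and only when all non-existential axioms hold. Fairness is not required.

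**Restricted Chase Acyclicity.** Each existential axiom $\rho=A\sqsubseteq\exists R.B$ has a unary function symbol $f_\rho$. For terms over the constant $\star$, let $\mathcal I(\star)=\emptyset$ and
$$\mathcal I(f_\rho(s))=\mathcal I(s)\cup\{A(s),\,R(s,f_\rho(s)),\,B(f_\rho(s))\}.$$
The term $f_\rho(s)$ is *restricted* if chasing $\mathcal I(s)$ with the non-existential axioms gives $s$ an $R$-successor in $B$. Equivalently, these axioms and $\mathcal I(s)$ entail $(\exists R.B)(s)$, with terms read as individuals.

The set $\mathcal V_{\mathcal T}$ is the least set that contains the *critical instance* (all facts over $\star$ and the predicates of $\mathcal T$) and is closed under the following rules.

- Axioms other than existential and at-most axioms are applied as Datalog rules.
- If $\rho=A\sqsubseteq\exists R.B$, the fact $A(s)$ is present and $f_\rho(s)$ is not restricted, then $R(s,f_\rho(s))$ and $B(f_\rho(s))$ are added.
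- If an at-most axiom demands that $t$ and $u$ be equal, then $\mathit{Eq}(t,u)$ and $\mathit{Eq}(u,t)$ are added.
- If $\mathit{Eq}(t,u)$ is present and $t$ is no deeper than $u$, then every non-$\mathit{Eq}$ fact with argument $u$ is copied with $t$ in place of $u$.

We take the last rule to replace arguments only, not their proper subterms. This is not spelled out in [4], but it is the explicit convention of the follow-up work [6]. Thus only the second rule introduces terms.

A term is *$n$-cyclic* if some function symbol occurs in it at least $n+1$ times, and $\mathcal T$ is $\mathrm{RCA}_n$ if $\mathcal V_{\mathcal T}$ has no $n$-cyclic term. The *index* of $\mathcal T$ is the least such $n$, or $\infty$ if there is none. It is finite exactly when $\mathcal V_{\mathcal T}$ is finite.

**Towers and Dominoes.** Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class Tower consists of the problems decidable in time $\mathrm{tow}(p(n))$ for some elementary function $p$. Hardness refers to elementary many-one reductions [15].

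A *domino system* $\Delta$ consists of a finite set of dominoes, horizontal and vertical compatibility relations $H_\Delta,V_\Delta$, and a domino $\delta_0$. It *tiles* a rectangle if the rectangle has a compatible labelling with $\delta_0$ in its lower left corner. We use the standard encoding of computations [7]. From a deterministic Turing machine one can compute, in polynomial time, a system $\Delta$ with two properties. If the machine runs forever on the empty tape, then $\Delta$ tiles every rectangle. If it halts within $t$ steps, then $\Delta$ tiles no rectangle with both sides at least $2t+4$.

## 3 Counting with Tiles

**Definition 1.** A *tile system* consists of a finite set of tiles, binary relations $H$ and $V$ on it, and sets of *initial* and *final* tiles. An *$N$-run* is a word $\theta_1\dots\theta_n$ with $(\theta_i,\theta_{i+1})\in H$ and $(\theta_i,\theta_{i+N})\in V$ whenever these positions exist. It is *complete* if $n>N$, $\theta_1$ is initial and $\theta_n$ is final.

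**Definition 2.** The tiles of the *counter* $\mathcal C$ are tuples $(\kappa,p,r,b,c)$ with $\kappa\in\{\mathsf{first},\mathsf{mid},\mathsf{last}\}$, $r\in\{0,1,2\}$ and $p,b,c\in\{0,1\}$. We require $c=1$ if $\kappa=\mathsf{first}$, and $b=0$ if $r=0$. Write $r^+=\min(r+1,2)$, and use primes for the second tile of a pair.

- If $\kappa\ne\mathsf{last}$, then $H$ requires $\kappa'\neq\mathsf{first}$, $p'=1-p$, $r'=r$ and $c'=bc$.
- If $\kappa=\mathsf{last}$, then $H$ requires $\kappa'=\mathsf{first}$, $r'=r^+$ and $bc=0$.
- $V$ requires $\kappa'=\kappa$, $p'=1-p$, $r'=r^+$ and $b'=b\oplus c$.

A tile is initial if $\kappa=\mathsf{first}$ and $r=0$. It is final if $\kappa=\mathsf{last}$, $r=2$ and $b=c=1$. It is a *pivot* if $\kappa=\mathsf{first}$ and $r=1$.

Here $b$ is a bit, $c$ a carry and $r$ a row number capped at 2. The parity $p$ forces row boundaries even in runs that lack a proper beginning.

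**Lemma 1.** *Let $N\ge2$ be even. Every $N$-run of $\mathcal C$ has length at most $N(2^N+1)$. Complete $N$-runs exist, and all have length $N2^N$.*

*Proof.* Suppose that a run is longer than $N(2^N+1)$. Some position $a\le N$ is marked $\mathsf{last}$, since otherwise $H$ gives $p_{N+1}=p_1$, contradicting $V$. As $\kappa$ has period $N$, the next such position $a'$ is at most $a+N$.

Consider the segments $(a+iN,\,a'+iN]$ for $0\le i<2^N$. Read the bits of each as a number, least significant bit first. The components $c$ are the carries for adding 1, and $V$ writes the sum into the next segment. Every segment is followed by a tile, so $bc=0$ at its end, and it does not consist only of ones. We obtain $2^N$ increasing natural numbers below $2^N-1$, which is impossible.

In a complete run, $\theta_{N+1}$ is a pivot. Hence $N$ is the only position among $1,\dots,N$ marked $\mathsf{last}$. The run therefore consists of rows of length $N$ holding $0,1,2,\dots$. A row ends with $b=c=1$ exactly if it holds $2^N-1$, and then no tile can follow. So the length is $N2^N$. Conversely, these rows form a complete run if $p$ alternates as on a chessboard. ∎

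For a domino system $\Delta$, the system $\mathcal C\times\Delta$ adds a domino to each tile of $\mathcal C$. Its relation $V$ also requires $V_\Delta$. Its relation $H$ also requires $H_\Delta$, unless the first tile is marked $\mathsf{last}$. Initial tiles must carry $\delta_0$, while final tiles and pivots are determined by the counter component. The length statements of Lemma 1 carry over. A complete $N$-run exists exactly if $\Delta$ tiles the rectangle of width $N$ and height $2^N$.

## 4 TBoxes without At-Most Restrictions

We first show that, without equality, the terms of $\mathcal V_{\mathcal T}$ form a regular language. A term $f_{\rho_n}(\dots f_{\rho_1}(\star))$ is identified with the word $\rho_1\dots\rho_n$.

**Lemma 2.** *Let $\mathcal T$ have no at-most axioms, and let $O$ be the Skolem chase of its critical instance. A term occurs in $\mathcal V_{\mathcal T}$ if and only if it occurs in $O$ and has no restricted subterm.*

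*Proof.* The forward direction is immediate. For the converse, note that $\mathcal V_{\mathcal T}$ is a model of $\mathcal T$. Indeed, if $s$ occurs in it, then it contains the Datalog closure of $\mathcal I(s)$, which supplies a witness whenever $f_\rho(s)$ is restricted.

Define a homomorphism $h:O\to\mathcal V_{\mathcal T}$ along the construction of $O$. Put $h(\star)=\star$. Map $f_\rho(s)$ to $f_\rho(h(s))$ if that term is present, and to any witness for $\rho$ at $h(s)$ otherwise. Then $h$ fixes all terms of $\mathcal V_{\mathcal T}$, so these have the same concept names in both sets. The claim follows by induction on depth. ∎

**Theorem 1.** *There is a polynomial $p$ such that every TBox $\mathcal T$ without at-most axioms has index either $\infty$ or at most $2^{2^{p(|\mathcal T|)}}$. Which case holds is decidable in 2ExpTime. If $\mathcal T$ also has no chain axioms, the bounds improve to $2^{p(|\mathcal T|)}$ and ExpTime.*

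*Proof.* For each role name $R$, one can compute in exponential time a finite automaton accepting the words $r_1\dots r_m$ of role names and their inverses for which $r_1\circ\dots\circ r_m\sqsubseteq R$ follows from the role inclusions [11,13]. Without chains, two states and polynomial time suffice. Let $q_0$ be the initial state.

Form $\mathcal T'$ by dropping the role inclusions and making two changes, with fresh names for each axiom. Below, $(q,r,q')$ ranges over the transitions of the automaton for $R$, and $q_f$ over its final states.

- Replace $A\sqsubseteq\forall R.B$ by $A\sqsubseteq C_{q_0}$, $C_q\sqsubseteq\forall r.C_{q'}$ and $C_{q_f}\sqsubseteq B$.
- For $\rho=A\sqsubseteq\exists R.B$, add $B\sqsubseteq W_{\rho,q_f}$ and $W_{\rho,q'}\sqsubseteq\forall r^-.W_{\rho,q}$. Put $W_\rho=W_{\rho,q_0}$.

On facts over the original signature, the non-existential parts of $\mathcal T$ and $\mathcal T'$ derive the same original concept facts. Moreover, $f_\rho(s)$ is restricted exactly if the latter derives $W_\rho(s)$ from $\mathcal I(s)$. Let $\mathcal T'$ have $g$ concept names.

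In the Skolem chase with $\mathcal T'$, the subtree of $f_\rho(s)$ receives from outside only the filler $B$ and the names passed to its root by universal restrictions at $s$. The names at $f_\rho(s)$ are the $\mathcal T'$-subsumers of their conjunction, and are computable in exponential time [1]. So a deterministic automaton with $2^g$ states recognises the terms of $O$.

It remains to recognise the terms without restricted subterms. Our construction is similar to Vardi's complementation of two-way automata [18]. A *type* is a set of names that contains $\top$ and is closed under the conjunction axioms. A pair of types $(X,X')$ *fits* $\rho=A\sqsubseteq\exists R.B$ if $A\in X$, $B\in X'$, and an $R$-edge from $X$ to $X'$ satisfies all universal restrictions of $\mathcal T'$ in both directions. Thus $\rho_1\dots\rho_{m+1}$ is unrestricted exactly if there are types $X_0,\dots,X_m$ such that each $(X_{i-1},X_i)$ fits $\rho_i$ and $W_{\rho_{m+1}}\notin X_m$.

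Take as states the nonempty sets of types that are linearly ordered by inclusion. There are $2^{O(g\log g)}$ of them, and all are initial and accepting. Allow a $\rho$-transition from $\mathcal X$ to $\mathcal X'$ if

- some member of $\mathcal X$ omits $W_\rho$, and
- for every $X'\in\mathcal X'$ there is an $X\in\mathcal X$ such that $(X,X')$ fits $\rho$.

Given a run on $\rho_1\dots\rho_n$ and $m<n$, choose $X_m$ by the first condition and its predecessors by the second. Hence no subterm is restricted. Conversely, suppose that no subterm is restricted. Let $X_i^m$ be the type of the subterm of depth $i$ in the Datalog closure of $\mathcal I(\rho_1\dots\rho_m)$. These types grow with $m$, and the sets $\{X_i^m:i\le m\le n\}$ form a run.

By Lemma 2, the product automaton recognises the terms of $\mathcal V_{\mathcal T}$. If its language is finite, all its words are shorter than its number of states, which is $2^{O(g\log g)}$. Finiteness is a test for reachable cycles. The size of $\mathcal T'$ is exponential in $|\mathcal T|$, and polynomial without chains, which gives the bounds. ∎

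Both bounds on the index are optimal up to the polynomial.

**Theorem 2.** *For all large $k$, some TBox of size $O(k)$ without at-most axioms has finite index greater than $2^{2^k}$. Some TBox of size $O(k)$ without at-most or chain axioms has finite index greater than $2^k$.*

*Proof.* Use the tiles of $\mathcal C$ as concept names. Take $\theta\sqsubseteq\mathit{Hor}_{\theta'}$ for $(\theta,\theta')\in H$, and $\theta\sqsubseteq\mathit{Up}_{\theta'}$ for $(\theta,\theta')\in V$. For each tile $\theta$, add
$$\mathit{Up}_\theta\sqsubseteq\forall R^{N-1}.\mathit{Ver}_\theta,\qquad \mathit{Hor}_\theta\sqcap\mathit{Ver}_\theta\sqsubseteq A_\theta,\qquad A_\theta\sqsubseteq\exists R.\theta.$$
For $N=2k$, express $\forall R^{N-1}$ with auxiliary concept names. For $N=2^k$, use role doubling as in [13]: with $D_1=R$, $D_i\circ D_i\sqsubseteq E_i$ and $E_i\circ R\sqsubseteq D_{i+1}$, the role $D_k$ expresses $R^{N-1}$.

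No term is restricted, because $s$ has no outgoing edge in the closure of $\mathcal I(s)$. Each term other than $\star$ carries one tile. The critical instance supplies all names $\mathit{Hor}_\theta$ at depth 0 and all names $\mathit{Ver}_\theta$ at depths below $N$. So the terms of $\mathcal V_{\mathcal T}$ are exactly the $N$-runs. By Lemma 1, there are finitely many, and one has depth $N2^N$. The number of function symbols is constant, so this term is $2^N$-cyclic for large $N$. ∎

## 5 TBoxes with At-Most Restrictions

### 5.1 From Terms to Words

We begin by reducing the analysis of $\mathcal V_{\mathcal T}$ to entailment over labelled paths. A concept $\mathit{Stop}$ will turn a term into a witness for all existential axioms over $R$, much like the emergency brake of [14].

**Definition 3.** Let $\Gamma$ be a finite set of concept names, called *letters*. A *filter* is a set $\mathcal D$ of non-existential axioms over one role $R$, not mentioning $\top$, that contains $R^-\sqsubseteq R$ and $\mathit{Stop}\sqsubseteq F_a$ for all $a\in\Gamma$. The TBox $\mathcal T(\mathcal D)$ extends $\mathcal D$, for all $a\in\Gamma$, by
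$$a\sqsubseteq\exists R.F_a,\qquad G\sqsubseteq\forall R.G,\qquad G\sqsubseteq\exists S.\hat a,\qquad S^-\sqsubseteq S',\qquad \hat a\sqsubseteq\forall S'.a,$$
where $G,\hat a,S,S'$ are fresh. Let $f_a$ be the function symbol of the first axiom. Put $t_\varepsilon=\star$ and $t_{wa}=f_a(t_w)$.

The last four axioms allow any letter to be placed on any instance of $G$.

**Definition 4.** For a word $w=a_1\dots a_n$, let
$$P(w)=\{a_i(v_i):i\le n\}\cup\{R(v_i,v_{i+1}),\,F_{a_i}(v_{i+1}):i<n\}.$$
We call $w$ *stopped* if $\mathcal D\cup P(w)\models\mathit{Stop}(v_n)$, and *satisfied* if $\mathcal D\cup P(w)\models(\exists R.F_{a_n})(v_n)$. A finite or infinite word is *live* if no nonempty finite prefix is stopped, and *free* if no nonempty finite prefix is satisfied.

Since entailment is monotone, every factor of a live word is live.

**Lemma 3.** *Let $\mathcal T=\mathcal T(\mathcal D)$.*

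1. *If live words have bounded length, then $\mathcal V_{\mathcal T}$ is finite.*
2. *If a finite word $w$ is free, then $t_w$ occurs in $\mathcal V_{\mathcal T}$.*
3. *If an infinite word is free, then there is an infinite Datalog-first derivation from $\{G(c)\}$.*

*Proof.* Call a term created by an axiom $G\sqsubseteq\exists S.\hat a$ a *leaf*. By induction on the construction of $\mathcal V_{\mathcal T}$, a leaf $u$ occurs only in facts $\top(u)$, $\hat a(u)$, $S(t,u)$ and $S'(u,t)$, where $t$ is not a leaf. So leaves are never extended, and all other terms have the form $t_w$. Every such term receives $G$. Its leaves are unrestricted, since $\mathcal I(t_w)$ yields no $S$-fact, and so it receives all letters.

Identify $v_i$ with $t_{a_1\dots a_{i-1}}$. If $w=a_1\dots a_n$ is stopped, then $\mathcal I(t_w)$ and $\mathcal D$ make $v_n$ an $R$-successor of $t_w$ in every $F_a$. Hence every $t_{wa}$ is restricted, which proves (1).

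If $a_1\dots a_n$ is not satisfied, then $t_{a_1\dots a_n}$ is unrestricted. Indeed, $\mathcal I(t_{a_1\dots a_{n-1}})\subseteq P(a_1\dots a_n)$, and the fresh symbols can be left empty in a countermodel. This proves (2).

For (3), start with $v_1=c$ and saturate with the non-existential axioms after every existential step. At stage $n$, first apply $G\sqsubseteq\exists S.\hat a_n$ to $v_n$ unless it already holds there. This yields $a_n(v_n)$. Then apply $a_n\sqsubseteq\exists R.F_{a_n}$ to create $v_{n+1}$.

To see that this last axiom is violated, take a model showing that $a_1\dots a_n$ is not satisfied. Put all its elements in $G$, and give each $v_i$ a new $S$-successor in $\hat a_i$, with the converse $S'$-edge. The result satisfies all non-existential axioms, so the current facts map homomorphically into it. In it, $v_n$ has no $R$-successor in $F_{a_n}$. ∎

### 5.2 The Construction

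Fix $k\ge2$ and a domino system $\Delta$. Let
$$N_0=2,\qquad N_j=N_{j-1}2^{N_{j-1}},\qquad \mathcal S_1=\dots=\mathcal S_{k-1}=\mathcal C,\qquad\mathcal S_k=\mathcal C\times\Delta.$$
All $N_j$ are even, and $N_j\ge\mathrm{tow}(j+1)$.

We describe a machine that moves along a line. Its procedure of level $j$ moves by exactly $N_j$ cells. To do so, it writes a complete $N_{j-1}$-run of $\mathcal S_j$, calling level $j-1$ to travel between cells at distance $N_{j-1}$.

**Definition 5.** For $1\le j\le k$, a direction $d\in\{1,-1\}$ and a pair $e$ in the relation $V$ of $\mathcal S_j$, there are two *writes* of level $j$, namely $\mathsf{lo}(j,d,e)$ and $\mathsf{hi}(j,d,e)$. The *calls to level $j-1$* are the pairs

- $(\mathsf{lo}(j,d,e),\mathsf{hi}(j,d,e))$, with direction $d$, and
- $(\mathsf{hi}(j,d,e),\mathsf{lo}(j,d,e'))$, with direction $-d$, where $e$ is componentwise $H$-related to $e'$.

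There is also one call $\mathsf{main}$ to level $k$, with direction 1. Write $d_m$ for the direction of a call $m$. A call $m$ to level 0 has an action $\mathsf{jump}(m)$. A call to a level $j\ge1$ has an *opening* $\mathsf{open}(m)$ and a *closing* $\mathsf{close}(m)$. These *actions* have the following attributes.

| Action | Level | Gate type | Move | Marks written | Marks forbidden |
|---|---|---|---|---|---|
| $\mathsf{jump}(m)$ | 0 | 0 | $2d_m$ | none | none |
| $\mathsf{lo}(j,d,(\theta,\theta'))$ | $j$ | 0 | $d$ | $[j,\theta]$ | $\mathit{Err}_j$ |
| $\mathsf{hi}(j,d,(\theta,\theta'))$ | $j$ | 0 | 0 | $[j,\theta']$ | $\mathit{Err}_j$ |
| $\mathsf{open}(m)$ | $j$ | $j$ | 0 | $M_m$ | none |
| $\mathsf{close}(m)$ | $j$ | 0 | 0 | $Z_j$ | $\mathit{Err}_j$, and $M_{m'}$ for all calls $m'\ne m$ to level $j$ |

The *control graph* on the actions has the following edges.

- For a call $m=(\alpha,\beta)$ to level 0: $\alpha\to\mathsf{jump}(m)\to\beta$.
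- For a call $m=(\alpha,\beta)$ to a higher level: $\alpha\to\mathsf{open}(m)$ and $\mathsf{close}(m)\to\beta$.
- For any call $m$ to level $j\ge1$: $\mathsf{open}(m)\to\mathsf{lo}(j,d_m,(\theta,\theta'))$ if $\theta$ is initial, and $\mathsf{hi}(j,d_m,(\theta,\theta'))\to\mathsf{close}(m)$ if $\theta'$ is final.
- The *restart* edge $\mathsf{close}(\mathsf{main})\to\mathsf{open}(\mathsf{main})$.

A *walk* is a sequence of actions that follows these edges. An *episode* of level 0 is a jump. An episode of level $j\ge1$ is a walk from an opening to a closing of level $j$, with no other opening or closing of that level. By the shape of the graph, it has the form
$$\mathsf{open}(m)\ \pi_1E_1\pi_2\dots E_{s-1}\pi_s\ \mathsf{close}(m'),$$
where the $\pi_i$ are writes of level $j$ and the $E_i$ are episodes of level $j-1$. The graph does not enforce $m=m'$; the marks $M_m$ will do so.

An action $\alpha$ with move $\mu$ is encoded by the letters
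$$\mathrm{code}(\alpha)=x_\alpha\,y_\alpha\,z_\alpha\,\ell_{\alpha,0}\dots\ell_{\alpha,3|\mu|},$$
and walks are encoded by concatenation. In the corresponding path, the first three nodes form the *gate* of the action, and the others are its *line nodes*. Let $\sigma_\alpha$ be the sign of $\mu$. The *position* of the node for $\ell_{\alpha,i}$ is the sum of all earlier moves plus $\sigma_\alpha i/3$. An action writes its marks on its last line node. The marks $Z_0,\dots,Z_k$, $\mathit{Err}_j$ and $M_m$ are called *global*.

**Definition 6.** The filter $\mathcal D_{k,\Delta}$ consists of the axioms required by Definition 3 and those below. Since $R$ is symmetric, $A\sqcap\exists R.C\sqsubseteq B$ can stand for $C\sqsubseteq\forall R.C'$ and $A\sqcap C'\sqsubseteq B$, with $C'$ fresh. Subscripts of $K$ and second subscripts of $Q$ are taken modulo 3.

- **(A1) Control.** $F_a\sqcap b\sqsubseteq\mathit{Stop}$, for letters $a,b$ such that $ab$ occurs in the code of no walk.
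- **(A2) Labels.** $x_\alpha\sqsubseteq X$, $\ y_\alpha\sqsubseteq Y$, $\ \ell_{\alpha,i}\sqsubseteq L$ and $\ell_{\alpha,i}\sqsubseteq K_{\sigma_\alpha i}$. The last letter of $\mathrm{code}(\alpha)$ implies the marks written by $\alpha$.
- **(A3) Folding.** $L\sqsubseteq{\le}1R.K_i$, $\ Y\sqsubseteq{\le}1R.X$ and $X\sqsubseteq{\le}1R.L$.
- **(A4) Spreading.** $L\sqcap\exists R.W\sqsubseteq W$, for global marks $W$.
- **(A5) Gates.** $X\sqcap\exists R.Y\sqsubseteq Z_0$, and $z_\alpha\sqcap\exists R.Z_g\sqsubseteq X$, where $g$ is the gate type of $\alpha$.
- **(A6) Tests.** $x_\alpha\sqcap\exists R.W\sqsubseteq\mathit{Fail}$ for marks $W$ forbidden by $\alpha$, and $Y\sqcap\exists R.\mathit{Fail}\sqsubseteq\mathit{Stop}$.
- **(A7) Conflicting tiles.** $[j,\theta]\sqcap[j,\theta']\sqsubseteq\mathit{Err}_j$, for $\theta\ne\theta'$.
- **(A8) Repeated pivots.** $[j,\theta]\sqsubseteq U_j$ for pivots $\theta$, together with
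$$K_1\sqcap\exists R.U_j\sqsubseteq Q_{j,1},\qquad K_{i+1}\sqcap\exists R.Q_{j,i}\sqsubseteq Q_{j,i+1},\qquad U_j\sqcap Q_{j,0}\sqsubseteq\mathit{Err}_j.$$

Let $\mathcal T_{k,\Delta}=\mathcal T(\mathcal D_{k,\Delta})$.

This TBox has no chain axioms and is computable in time polynomial in $k$ and $|\Delta|$. For fixed $\Delta$, it has $O(k)$ letters and size $O(k^2)$.

**Example 1.** An episode of level 1 in direction 1 writes a tile at position 1, jumps to 3, writes there, and jumps back. It does the same for positions 2 and 4, then for 3 and 5, and so on, until it stops at $N_1=8$. Axioms (A3) identify the visits to position 3, so (A7) can compare the two tiles written there. Meanwhile, the opening gate separates the episode from the marks of earlier episodes. Only after the last test does $Z_1$ fold this gate and lay the episode onto the line of its caller.

### 5.3 Bounding the Live Words

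A walk is *live* if its code is. A *stretch* of level $j$ is a walk made of writes of level $j$ and episodes of level $j-1$, possibly preceded by an opening of level $j$.

**Lemma 4.** *Let $u$ be a stretch of level $j$, and let $\beta$ be a write or closing of level $j$ such that $u\beta$ is a live walk. Then:*

1. *$u$ does not write different tiles of level $j$ at the same position;*
2. *$u$ does not write pivots of level $j$ at different positions;*
3. *if $u$ begins with $\mathsf{open}(m)$ of level $j$ and $\beta=\mathsf{close}(m')$, then $m=m'$.*

*Proof.* Take any model of $\mathcal D_{k,\Delta}\cup P(\mathrm{code}(u)\,x_\beta y_\beta)$. Call a gate *folded* if its $z$-node is in $X$. By (A3), its $x$- and $z$-nodes then coincide, and so do the line nodes on its two sides.

Every gate of type 0 in $u$ is folded. Indeed, the next $x$-node has a $Y$-neighbour and thus carries $Z_0$. This mark spreads back over the line nodes of the action, and (A5) applies.

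By induction on $i$, the opening gate of every episode of level $i$ contained in $u$ is folded too. All other gates of the episode are folded, so its line nodes are connected within $L$. The mark $Z_i$ of its closing therefore reaches the opening gate.

Hence all gates between line nodes of $u$ are folded. Successive line nodes either coincide and have the same position, or are $R$-neighbours whose positions differ by $1/3$. A line node at position $q$ is in $K_{3q}$. By induction along the path, line nodes with the same position coincide: when a position is revisited, the old and the new node are neighbours of one $L$-element and lie in the same $K_i$.

If (1) or (2) fails, then (A7) or (A8) puts $\mathit{Err}_j$ on a line node. If (3) fails, then a line node carries $M_m$. In each case, a mark forbidden by $\beta$ spreads to the last line node of $u$, and (A6) puts $\mathit{Stop}$ on the final node. This holds in every model, contradicting liveness. ∎

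**Lemma 5.** *Let $0\le j\le k$.*

1. *A live episode of level $j$ begins and ends with the same call $m$, and its moves sum to $d_mN_j$. If $j\ge1$ and such an episode exists, then $\mathcal S_j$ has a complete $N_{j-1}$-run.*
2. *For $j\geq1$, the number of writes of level $j$ in a live stretch of level $j$ is bounded.*

*Proof.* The case $j=0$ is immediate. Let $j\ge1$ and $N=N_{j-1}$. By induction, consecutive writes of level $j$ in a live stretch form a call, and the episode between them moves by $N$ in the direction of that call. These writes therefore alternate between $\mathsf{lo}$ and $\mathsf{hi}$ and share one direction $d$.

Consider consecutive writes
$$\mathsf{lo}(j,d,e_1),\ \mathsf{hi}(j,d,e_1),\ \dots,\ \mathsf{lo}(j,d,e_q),\ \mathsf{hi}(j,d,e_q)$$
in a live walk that continues to a further write or closing of level $j$. Let $e_i=(\theta_i,\theta_i')$. Measured in direction $d$ from the start, $\theta_i$ is written at position $i$ and $\theta'_i$ at position $i+N$. Both sequences of tiles respect $H$. By Lemma 4(1), $\theta_{i+N}=\theta_i'$ whenever $i+N\le q$.

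So $\theta_1\dots\theta_q$ is an $N$-run, and $q\le N(2^N+1)$ by Lemma 1. This covers all but at most three of the writes of level $j$ in any live stretch, which proves (2).

Now let these be all the writes of level $j$ in a live episode. By Lemma 4(3), the episode begins and ends with the same call $m$, and the control graph gives $d=d_m$. Furthermore, $\theta_1$ is initial and $\theta_q'$ is final.

We must rule out an episode so short that the two sequences of tiles do not overlap. Since $\theta_q'$ has row number 2, the tile $\theta_q$ has row number at least 1. Hence some $\theta_i$ with $i\le q$ is a pivot. The tile $\theta_1'$, written at position $N+1$, is also a pivot. Lemma 4(2) gives $i=N+1$, and thus $q>N$.

Setting $\theta_{i+N}=\theta_i'$ for all $i\le q$ now yields a complete $N$-run of length $q+N$. By Lemma 1, $q+N=N_j$. The moves of the episode sum to $d(q+N)$, which proves (1). ∎

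**Lemma 6.** *If $\mathcal S_k$ has no complete $N_{k-1}$-run, then live words have bounded length.*

*Proof.* By (A1), a long live word becomes the code of a walk after deleting fewer than ten letters at each end. By Lemma 5, there is no live episode of level $k$, so a live walk uses the restart edge at most once.

It remains to bound the live walks that avoid this edge. We use induction on their highest level $j$. For $j=0$, the walk is a single jump. For $j\ge1$, an opening of level $j$ can only be the first action, and a closing of level $j$ can only be the last. The part from the first to the last write of level $j$ is a stretch. Lemma 5(2) thus bounds the number of actions of level $j$, and the induction hypothesis bounds the pieces around them. ∎

### 5.4 Long Free Words

**Definition 7.** For a call $m$ to level 0, let $\mathrm{ep}(m)=\mathsf{jump}(m)$. For a call $m$ to level $j\ge1$, fix a complete $N_{j-1}$-run $\theta_1\dots\theta_{N_j}$ of $\mathcal S_j$, if there is one. Put $q=N_j-N_{j-1}$ and $e_i=(\theta_i,\theta_{i+N_{j-1}})$. Then $\mathrm{ep}(m)$ is obtained from
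$$\mathsf{open}(m),\ \mathsf{lo}(j,d_m,e_1),\ \mathsf{hi}(j,d_m,e_1),\ \dots,\ \mathsf{lo}(j,d_m,e_q),\ \mathsf{hi}(j,d_m,e_q),\ \mathsf{close}(m)$$
by inserting $\mathrm{ep}((\alpha,\beta))$ between any two consecutive writes $\alpha,\beta$.

By Lemma 1, $\mathrm{ep}(m)$ is defined for every call to a level below $k$. Its moves sum to $d_mN_j$. The only tile of level $j$ that it writes at relative position $d_mi$ is $\theta_i$, and exactly one $\theta_i$ is a pivot.

**Lemma 7.** *The code of $\mathrm{ep}(m)$ is free whenever $\mathrm{ep}(m)$ is defined. If $\mathrm{ep}(\mathsf{main})$ is defined, then the code of its infinite repetition is free too.*

*Proof.* Let $w=a_1\dots a_n$ be a nonempty prefix of such a code, with actions $\alpha_1,\alpha_2,\dots$. We construct a model showing that $w$ is not satisfied.

Call the gate of $\alpha_i$ *settled* in either of two cases:

- it has type 0, and $w$ contains the $y$-letter of $\alpha_{i+1}$;
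- $\alpha_i$ opens an episode that ends with $\alpha_{i'}$, and $w$ contains the $y$-letter of $\alpha_{i'+1}$.

All other gates, including an incomplete one at the end of $w$, are *pending*. If the opening gate of an episode is settled, then so are all its gates. The pending gates cut the sequence of line nodes into *sheets*.

In $P(w)$, identify line nodes that have the same sheet and position. Every settled gate is then attached to a single line element. For each line element, identify the $x$- and $z$-nodes of all settled gates attached to it, and separately identify their $y$-nodes. Let $\mathcal M$ be the closure of this quotient under all axioms of $\mathcal D_{k,\Delta}$ except (A3).

*No pending gate has its $z$-node in $X$.* Marks are derived only on line elements, except that $Z_0$ is also derived on $X$-elements with a $Y$-neighbour. In particular, a mark other than $Z_0$ never passes between sheets, and neither do the names $U_j$ and $Q_{j,i}$.

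Consider the first time that $X$ is derived on the $z$-node of a pending gate, of type $g$. The sheet following the gate must already contain $Z_g$.

- If $g=0$, that sheet consists of line nodes of one action. Its only outside neighbours are this $z$-node, which is not yet in $X$, and possibly an $x$-node at the very end of $w$, which has no $Y$-neighbour. So $Z_0$ cannot have entered it.
- If $g\ge1$, the sheet lies in the episode opened by the gate. It ends before the line node of the closing, whose gate is absent or pending. No other action of the episode writes $Z_g$.

Both cases are impossible.

*The axioms (A3) hold in $\mathcal M$.* A line element at position $q$ has line neighbours only at $q-1/3$ and $q+1/3$ in its own sheet, and these lie in different $K_i$. The $y$-element of settled gates has one neighbour. The $y$-node of a pending gate has only its $x$-node as an $X$-neighbour. Every $X$-element has at most one line neighbour. Thus $\mathcal M$ is a model of $\mathcal D_{k,\Delta}\cup P(w)$.

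*The node $v_n$ has no successor in $F_{a_n}$.* This is clear for $n=1$. Otherwise, each of $v_{n-1}$ and $v_n$ lies in a pending gate or in a sheet formed by a single action. So neither is identified with another node, and $v_{n-1}$ is the only neighbour of $v_n$.

If $n>2$, then $v_{n-1}$ is asserted to be in $F_{a_{n-2}}$. By the form of the codes, $a_{n-2}\ne a_n$. Hence it suffices to show that $\mathit{Stop}$ is not derived on $v_{n-1}$. Its first derivation there cannot use (A1), since $w$ is a prefix of the code of a walk. So it would use (A6). Then $v_{n-1}$ is the $y$-node of a write or closing $\alpha_i$, of some level $j$, and a mark forbidden by $\alpha_i$ holds in the preceding sheet.

Let $\mathrm{ep}(m')$ be the episode of level $j$ containing $\alpha_i$. Its opening gate is pending, and all its other gates before $\alpha_i$ are settled. The sheet thus consists of the line nodes of this episode before $\alpha_i$. Among the calls to level $j$, only $m'$ has its mark there. The tiles of level $j$ agree at each position, so (A7) does not yield $\mathit{Err}_j$. Pivots of level $j$ occur at one position at most, and $Q_{j,0}$ holds only at greater positions, so (A8) does not yield it either. No forbidden mark is present. ∎

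**Remark.** Definition 2 of [4] closes equalities under congruence. One may therefore let the test for restricted terms identify $f(s)$ with $f(s')$ whenever it identifies $s$ with $s'$. Our results hold under this reading too.

Additional identifications preserve Lemma 3(1). For the other direction, it suffices that identified nodes of $\mathcal M$ with the same letter have identified successors on the path, since the symbols $f_a$ can then be interpreted as functions. This holds by construction unless one of the nodes is the last of its sheet. A sheet formed by one action repeats no letter. Any other sheet is a sequence of main episodes, or is an initial part of an episode of some level $j$ that ends with a write of level $j$ or an episode of level $j-1$. By Definition 7, its last action has not ended at the same position earlier in that sheet, so the exceptional case does not arise.

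### 5.5 The Lower Bounds

**Theorem 3.** *For all large $k$, there is a Horn-SRIQ TBox of size $O(k^2)$, without chain axioms, that is $\mathrm{RCA}_n$ for some $n$ but not for $n=\mathrm{tow}(k)$.*

*Proof.* Let $\Delta$ have a single domino, compatible with itself vertically but not horizontally, and take $\mathcal T=\mathcal T_{k+1,\Delta}$. The top tile system has no complete run. By Lemmas 6 and 3(1), $\mathcal V_{\mathcal T}$ is finite.

The relation $V$ of the top system is nonempty, so there is a call $m$ to level $k$. The code of $\mathrm{ep}(m)$ has length at least $N_k\ge\mathrm{tow}(k+1)$. By Lemmas 7 and 3(2), $\mathcal V_{\mathcal T}$ has a term of that depth. There are $O(k)$ function symbols, so for large $k$ one of them occurs in this term more than $\mathrm{tow}(k)$ times. ∎

**Theorem 4.** *Deciding whether a Horn-SRIQ TBox is $\mathrm{RCA}_n$ for some $n$ is Tower-hard, even without chain axioms. The same holds for membership in any class that contains all TBoxes of finite index and no TBox with an infinite Datalog-first derivation, fair or not.*

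*Proof.* Let a language be decided in time $\mathrm{tow}(p(|x|))$, with $p$ elementary. Given $x$, construct a machine that writes $x$ and runs the decision procedure. It halts on acceptance and loops on rejection. Let $\Delta$ be its domino system, and put $k=p(|x|)+|x|+c$ for a sufficiently large constant $c$. The TBox $\mathcal T=\mathcal T_{k,\Delta}$ is computable from $x$ in elementary time.

If $x$ is accepted, then $\Delta$ does not tile the rectangle of width $N_{k-1}\ge\mathrm{tow}(k)$ and height $2^{N_{k-1}}$. By Lemmas 6 and 3(1), $\mathcal T$ has finite index.

If $x$ is rejected, then $\Delta$ tiles this rectangle, so $\mathrm{ep}(\mathsf{main})$ is defined. Lemma 7 gives an infinite free word. By Lemma 3, $\mathcal V_{\mathcal T}$ is infinite and there is an infinite Datalog-first derivation from an ABox with one assertion. Both claims follow. ∎

## 6 Conclusions and Future Work

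Without at-most restrictions, all conditions $\mathrm{RCA}_n$ can be replaced by one doubly exponential test. For full Horn-SRIQ, no elementary value of $n$ and no elementary-time test can replace them, although each fixed condition is checkable in exponential time. Our lower bound concerns the index and derivations that apply one rule at a time. We do not claim that the round-based chase of [4] is long on these TBoxes.

We have not proved an upper bound in the presence of at-most restrictions. Finiteness of $\mathcal V_{\mathcal T}$ is semi-decidable, so it is decidable exactly if finite indices have a computable bound. Our construction spends new concept names on each level of the tower. Whether some TBox can reuse its names across unboundedly many levels seems to be the central question for settling decidability.
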